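\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Convex Cluster Has One Core:\\ Directed Nearest Neighbor Graphs of Logarithmic Degree\\ in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Core-based clustering methods such as CoreSPECT locate the centers of clusters with a random walk on the directed $q$-nearest-neighbor graph, and then extend labels outward. They presume that a cluster has a single core. We prove a dimension-free form of this statement, where a \emph{core} is a minimal nonempty set of points that no edge leaves.

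Let $f$ be a density on Euclidean $\R^d$ with $f^{-1/(d+1)}$ convex. This covers all log-concave densities and all multivariate $t$ densities with at least one degree of freedom. We show that $n$ independent samples have exactly one core with high probability once $q\ge C\log n$, where $C$ is an absolute constant. Every other point reaches the core along $\Omega(q)$ disjoint paths. The order $\log n$ is necessary, and convexity of the level sets of $f$ is not sufficient.

The underlying mechanism is an exact correspondence between density and geometry. The population nearest neighbor walk is firmly non-expansive in Wasserstein distance at every scale \emph{if and only if} $f^{-1/d}$ is convex.

As an application, in a union of samples from such clusters, each of size larger than a constant times the logarithm of the total, with arbitrary outliers added, no cluster contains two cores.
\end{abstract}

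\section{Introduction}

A nearest neighbor graph can be read with or without the directions of its edges. The undirected graph records which points are near one another. The directions also record where the data is dense, because a peripheral point chooses central points as neighbors and is not chosen in return. In high dimension this asymmetry is strong, and a few hubs can receive most of the edges~\cite{hubs}.

Mukherjee, Bae and Zhang~\cite{corespect} build their CoreSPECT framework on this asymmetry. They rank points using a random walk on the directed $q$-nearest-neighbor ($q$-NN) graph, cluster the top-ranked cores, and label the remaining points layer by layer. In their model each cluster has one core, and each peripheral point has a neighbor in a more central layer. Their analysis assumes access to the exact density and uses a number of neighbors exponential in the intrinsic dimension. Their experiments use $20$ to $40$ neighbors in up to $768$ dimensions.

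This leaves a basic question open. Why should the walk gather in only one place per cluster? If it could be caught in two places, a method that starts from cores would split the cluster before any label was propagated. Connectivity of the undirected graph does not exclude this, since a single point with edges into two closed sets connects them. The usual covering arguments are also unavailable, because a sample of subexponential size does not cover a high-dimensional cluster. We answer the question for convex clusters by a transport argument that does not involve the dimension.

\subsection{Contributions:}

\begin{enumerate}[wide, labelindent=3pt]
\item {\bf One core, with $O(\log n)$ neighbors in every dimension.}
If $f^{-1/(d+1)}$ is convex, then the Euclidean $q$-NN digraph of $n$ samples from $f$ has exactly one core with high probability for $q\ge C\log n$ (Theorem~\ref{thm:main}). Equivalently, its random walk has a unique stationary distribution. We assume no lower bound on the density, no condition on the covariance, no finite moments, and no relation between $n$ and $d$. The result survives the deletion of $\Omega(q)$ points. It also survives multiplying $f$ by a bounded factor, with $C$ depending on the factor.

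\item {\bf An exact density--geometry correspondence.}
Consider the walk that moves from $x$ to a random point of the ball of mass $p$ around $x$. It is firmly non-expansive for all $p$ exactly when $f^{-1/d}$ is convex (Theorem~\ref{thm:curv}). For these densities it therefore has nonnegative coarse Ricci curvature.

\item {\bf A directed isoperimetric theorem, and its transfer to samples.}
In a convex cluster, two disjoint sets cannot both retain all but a $1/250$ fraction of the neighborhood of each of their points (Theorem~\ref{thm:traps}). We transfer this to the sample by testing only $2n-1$ sets, although exponentially many sets could be closed (Lemma~\ref{lem:transfer}).

\item {\bf No split clusters in mixtures.}
In a union of samples from convex clusters, each with more than $C\log N$ of the $N$ points, no cluster contains two cores, whatever outliers are added. Under two explicit conditions on the closed sets, the cores correspond one-to-one to the clusters (Theorem~\ref{thm:mix}).
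\end{enumerate}

Section~\ref{sec:model} states the results, and Section~\ref{sec:examples} shows that they are sharp and compares them with earlier work. All proofs are in Appendix~\ref{app:proofs}.

\section{Model formulation and main results}
\label{sec:model}

Throughout, $|\cdot|$ is the Euclidean norm and $\log$ is the natural logarithm.

\begin{definition}[Convex cluster]
A probability measure $\mu$ on $\R^d$ is a \emph{convex cluster} if it has a density $f$ such that $f^{-1/(d+1)}:\R^d\to(0,\infty]$ is convex. For $\Lambda\ge1$, a probability measure $\rho$ is \emph{$\Lambda$-convex} if $\Lambda^{-1}\mu\le\rho\le\Lambda\mu$ for some convex cluster $\mu$. For a measure supported on an affine subspace, we apply these definitions within the subspace.
\end{definition}

Convex clusters are Borell's $(-1)$-concave measures~\cite{borell}. They include Gaussians with any covariance, uniform measures on convex bodies, and all other log-concave measures. They also include multivariate $t$ distributions with at least one degree of freedom.

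The layered clusters of~\cite{corespect} fit the definition in the flat convex case. Suppose the innermost layer $\X_0$ is a convex body, the other layers are shells of equal width $w$ around it, and the density drops by a factor $c\in(1,2)$ from each layer to the next. This density is within a factor $c$ of the log-concave density proportional to $c^{-\operatorname{dist}(x,\X_0)/w}$ on the same support. So it is $2$-convex, for any dimension and any number of layers.

\begin{definition}[Core]
The \emph{$q$-NN digraph} of a finite point set has an edge from each point to each of its $q$ nearest other points. A set of vertices of a digraph is \emph{closed} if no edge leaves it. A \emph{core} is a minimal nonempty closed set.
\end{definition}

The cores are the sink components in the decomposition into strongly connected components. They are disjoint and can be found in linear time. Every stationary distribution of the random walk is supported on them. A digraph has exactly one core if and only if some vertex is reachable from all vertices.

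Cores are central in a simple sense. An edge entering a core is not reciprocated, so it ends at a point whose $q$-NN radius is no larger than that of its starting point.

\subsection{Step 1: The geometry of the population walk}

Let $\mu$ have a density and let $0<p<1$. Write $B_p(x)$ for the smallest closed ball centered at $x$ with $\mu$-mass $p$, and put $P^p_x=\mu(\,\cdot\mid B_p(x))$. This kernel is the population version of the $q$-NN walk with $q\approx pn$.

\begin{theorem}[Density--geometry correspondence]
\label{thm:curv}
For a probability density $f$ on $\R^d$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $f^{-1/d}$ agrees almost everywhere with a convex function $\R^d\to[0,\infty]$.
\item For all $p\in(0,1)$ and $x,x'\in\R^d$, there is a coupling of $Y\sim P^p_x$ and $Y'\sim P^p_{x'}$ with
\begin{equation}
\label{eq:firm}
\E|Y'-Y|^2+\E\big|(Y'-Y)-(x'-x)\big|^2\le|x'-x|^2 .
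\end{equation}
\end{enumerate}
\end{theorem}

The proof can be found in Appendix~\ref{app:curv}. Every convex cluster satisfies (a). Inequality~\eqref{eq:firm} gives $W_2(P^p_x,P^p_{x'})\le|x-x'|$, so the walk has nonnegative curvature in the sense of Ollivier~\cite{ollivier}. The two balls may have very different radii. The proof uses only that they have the same mass.

\subsection{Step 2: Two traps must meet}

Non-expansiveness prevents two walkers from being driven apart. To handle a sample, we need a statement that gives strict progress and tolerates leaks.

\begin{definition}[Trap]
A nonempty Borel set $S$ is a \emph{$p$-trap} of $\mu$ if $\mu(B_p(x)\setminus S)\le p/250$ for every $x\in S$.
\end{definition}

\begin{theorem}[Directed isoperimetry]
\label{thm:traps}
For every convex cluster and every $p\in(0,1)$, any two $p$-traps intersect.
\end{theorem}

The proof can be found in Appendix~\ref{app:traps}. It takes the closest pair of points of two disjoint traps and slides the neighborhood of one along the optimal transport to the neighborhood of the other. The moving mass must either crowd into smaller balls or fall outside the traps, and there is too little room in both places.

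\subsection{Step 3: A sample has one core}

\begin{theorem}[Single core]
\label{thm:main}
Let $G$ be the $q$-NN digraph of $n$ independent points from a $\Lambda$-convex measure, in any dimension, with $1\le q<n$. Put $a=q/(9000\Lambda^2)$. With probability at least $1-21n^2e^{-a}$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item $G$ has exactly one core. So does $G-Z$, for every set $Z$ of at most $a$ vertices.
\item Every point outside the core is joined to the core by more than $a$ directed paths that share only their first vertex.
\end{enumerate}
In particular, the failure probability is at most $21/n$ when $q\ge27000\Lambda^2\log n$.
\end{theorem}

The proof can be found in Appendix~\ref{app:main}. Grouping the points by their directed distance to the core gives layers in which every peripheral point has one of its $q$ nearest neighbors in the preceding layer. This is the property that a layer-wise expansion needs in order to reach every point. Here it is derived from convexity, and the layers are computed from the graph alone.

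\subsection{Step 4: Cores of a mixture}

Let $V_1,\dots,V_K$ be samples, where $V_i$ consists of independent points from a $\Lambda$-convex measure $\rho_i$. The measures may differ in shape, scale and dimension. Put $N=\sum_i|V_i|$ and $q_0=\lceil27000\Lambda^2\log N\rceil$, and assume $|V_i|>q_0$ for all $i$. Add any finite set $O$ of outliers, which may depend on the samples. Let $G$ be the $q$-NN digraph of all the points, with $q_0\le q<N+|O|$ and ties broken arbitrarily.

Call $x\in V_i$ \emph{aligned} if at least $q_0$ of its $q$ neighbors lie in $V_i$. When $q$ is much larger than $q_0$, most neighbors of an aligned point may be foreign. A set \emph{represents} cluster $i$ if it contains an aligned point of $V_i$ and at most $\log N$ unaligned points of $V_i$.

\begin{theorem}[Cores and clusters]
\label{thm:mix}
With probability at least $1-21/N$, the following hold for all $O$ and $q$.
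\begin{enumerate}[label=(\alph*)]
\item Each cluster is represented by at most one core. In particular, no $V_i$ contains two cores.
\item Suppose that each $V_i$ contains a nonempty closed set and that every core represents some cluster. Then $G$ has exactly $K$ cores $C_1,\dots,C_K$, with $C_i\subseteq V_i$. Moreover, if the set of points reachable from $x$ represents cluster $i$, then $x$ reaches $C_i$.
\end{enumerate}
\end{theorem}

The proof can be found in Appendix~\ref{app:mix}. Part (a) needs no separation. The hypotheses of (b) allow any number of peripheral points with edges into several clusters, so the undirected graph may well be connected. Under these hypotheses the cores are extracted and clustered in time linear in the number of edges, without knowledge of $K$ or of the density.

\section{Sharpness and comparison with other results}
\label{sec:examples}

\subsection{Three examples}

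\begin{Prop}
\label{prop:examples}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item \emph{The order $\log n$ is necessary.} For the uniform measure on $[0,1]$ and $1\le q\le\frac13\log n$, there are at least two cores with probability tending to $1$.
\item \emph{Convex level sets are not sufficient.} For each $d\ge2$ there is a density with convex superlevel sets for which, with probability at least $1-n(0.9)^d-2e^{-n/18}$, there are at least two cores for every $q\le n/3$.
\item \emph{The core can be very small.} Fix $q<n$ and consider the spherical $t$ distribution with a fixed number of degrees of freedom. As $d\to\infty$, with probability tending to $1$, the only core consists of the $q+1$ sample points of highest density.
\end{enumerate}
\end{Prop}

The proof can be found in Appendix~\ref{app:examples}. By (b), nested convex layers of decreasing density do not by themselves give a single core in high dimension. By (c), Theorem~\ref{thm:main} cannot be strengthened to strong connectivity. The division into core and periphery is a real feature of convex clusters.

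\subsection{Comparison with earlier work}

{\bf Nearest neighbor graphs.}
In fixed dimension, connectivity with $O(\log n)$ neighbors goes back to Brito et al.~\cite{brito}. Balister et al.~\cite{bbsw} locate the thresholds for the undirected and directed graphs in a square. Maier, Hein and von Luxburg~\cite{maier} treat general clusters with density bounded below, using a number of neighbors that carries a factor $4^{d+1}$. Chaudhuri et al.~\cite{cdkl} reduce this to order $d\log n$ times a density ratio, after enlarging every neighborhood radius by $\sqrt2$. Hashimoto, Sun and Jaakkola~\cite{hsj} identify the stationary distribution of the directed walk in fixed dimension, for polynomially large $q$ and under an equicontinuity assumption. These results allow non-convex shapes, but their requirements depend on the dimension and the density. We know of no earlier dimension-free guarantee for the closed classes of the directed graph.

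{\bf Ideas that we borrow.}
The view of $P^p_x$ as the submeasure of $\mu$ closest to $x$ is due to Chazal, Cohen-Steiner and M\'erigot~\cite{dtm}. Lemma~\ref{lem:transport} is the standard Jacobian computation behind the Borell--Brascamp--Lieb inequality~\cite{mccann,cms}. The forward direction of Theorem~\ref{thm:curv} follows the classical proof that projection onto a convex subset of a Hilbert space is firmly non-expansive. Non-expansiveness of Wasserstein projections onto measures of bounded Lebesgue density is studied by Adve and M\'esz\'aros~\cite{adve}. A related contraction for Gaussian kernels of fixed width underlies the proximal sampler~\cite{prox}. Deducing tolerance to deletions from an exponential tail bound by random subsampling is a standard device.

\section{Conclusion}

For convex clusters, a single core reachable from every point follows from the density alone, with logarithmically many neighbors in any dimension. The reason is that moving to a neighborhood of fixed mass acts like a projection onto a convex set. Appendix~\ref{app:limits} lists what remains open.

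\appendix

\section{Complete Proofs}
\label{app:proofs}

\subsection{Transport between sets of equal mass}

We use two published results.

\begin{enumerate}[wide, labelindent=5pt]
\item \emph{Borell's inequality}~\cite{borell}. If $\mu$ is a convex cluster, $A$ and $A'$ are compact sets of positive mass, and $0\le\lambda\le1$, then
\begin{equation}
\label{eq:borell}
\frac1{\mu((1-\lambda)A+\lambda A')}\le\frac{1-\lambda}{\mu(A)}+\frac{\lambda}{\mu(A')} .
\end{equation}

\item \emph{Displacement interpolation}~\cite{brenier,mccann}. Let $h_0,h_1$ be compactly supported densities with the same positive finite mass. There is a convex function $\varphi$ such that $T=\nabla\varphi$ pushes $h_0$ to $h_1$. For each $\lambda\in[0,1]$, the image of $h_0$ under $T_\lambda=(1-\lambda)\mathrm{id}+\lambda T$ has a density $h_\lambda$. For $h_0$-almost every $y$,
\begin{equation}
\label{eq:MA}
h_0(y)=h_\lambda(T_\lambda y)\,\det\big((1-\lambda)I+\lambda\nabla^2\varphi(y)\big),
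\end{equation}
where $\nabla^2\varphi\succeq0$ is the Alexandrov Hessian.
\end{enumerate}

\begin{lemma}
\label{lem:transport}
Let $\mu$ have a density $f$ with $f^{-1/d}$ convex. Let $A,A'$ be bounded Borel sets with $\mu(A)=\mu(A')>0$. There is a measure $\gamma$ on $A\times A'$ with marginals $\mu|_A$ and $\mu|_{A'}$ such that, for all $\lambda\in[0,1]$ and all Borel sets $F$,
\[
\gamma\{(y,y'):(1-\lambda)y+\lambda y'\in F\}\le\mu(F).
\]
\end{lemma}

\begin{proof}
Take $h_0=f1_A$ and $h_1=f1_{A'}$, and let $\gamma$ be the image of $\mu|_A$ under $y\mapsto(y,Ty)$. Put $g=f^{-1/d}$. By \eqref{eq:MA} with $\lambda=1$, we have $(\det\nabla^2\varphi(y))^{1/d}=g(Ty)/g(y)$ for $h_0$-almost every $y$. The function $\det^{1/d}$ is concave on positive semidefinite matrices and $g$ is convex, so
\[
\det\big((1-\lambda)I+\lambda\nabla^2\varphi(y)\big)^{1/d}\ge\frac{(1-\lambda)g(y)+\lambda g(Ty)}{g(y)}\ge\frac{g(T_\lambda y)}{g(y)} .
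\]
Now \eqref{eq:MA} gives $h_\lambda(T_\lambda y)\le f(T_\lambda y)$ for $h_0$-almost every $y$. Hence $h_\lambda\le f$ almost everywhere.
\end{proof}

The lemma applies to convex clusters, because $f^{-1/d}$ is the $\frac{d+1}{d}$-th power of the nonnegative convex function $f^{-1/(d+1)}$.

We will move both ends of a pair $(y,y')$ toward each other. Write
\[
u=y'-y,\qquad z=y+\lambda u,\qquad z'=y'-\lambda u .
\]
Lemma~\ref{lem:transport}, used with $\lambda$ and with $1-\lambda$, shows that the images of $\gamma$ under $z$ and under $z'$ are both at most $\mu$. Expanding the squares gives, for any $x,x'$,
\begin{equation}
\label{eq:id}
|z-x|^2+|z'-x'|^2-|y-x|^2-|y'-x'|^2=2\lambda\big(\ip{u}{x'-x}-(1-\lambda)|u|^2\big).
\end{equation}

\subsection{The density--geometry correspondence}
\label{app:curv}

\begin{proof}[Proof of Theorem~\ref{thm:curv}]
Put $\delta=x'-x$ and $U=Y'-Y$. Inequality \eqref{eq:firm} is equivalent to each of
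\begin{equation}
\label{eq:firm2}
\E|U|^2\le\ip{\E U}{\delta}\qquad\text{and}\qquad\E|U-\delta|^2\le\ip{\delta-\E U}{\delta}.
\end{equation}
We use the following minimality property. Among all measures $\nu\le\mu$ of mass $p$, the measure $\mu|_{B_p(x)}$ minimizes $\int|y-x|^2\,d\nu(y)$.

\emph{(a) implies (b).} Apply Lemma~\ref{lem:transport} to $B_p(x)$ and $B_p(x')$, and let $(Y,Y')$ have law $\gamma/p$. By minimality, the left side of \eqref{eq:id} has nonnegative $\gamma$-integral. Divide by $2\lambda$ and let $\lambda\to0$. This gives the first inequality in \eqref{eq:firm2}.

\emph{(b) implies (a).} Fix $p$. For $Y\sim P^p_x$, put $\bar y(x)=\E Y$ and $D_p(x)=(\E|Y-x|^2)^{1/2}>0$. By (b), $\bar y$ is $1$-Lipschitz. By minimality,
\[
D_p(x')^2\le\E|Y-x'|^2=D_p(x)^2+2\ip{x-\bar y(x)}{\delta}+|\delta|^2,
\]
and the same holds with $x$ and $x'$ exchanged. Hence $D_p$ is differentiable with $D_p\nabla D_p=x-\bar y(x)$, and $\nabla D_p$ is locally Lipschitz.

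Since $U-\delta=(Y'-x')-(Y-x)$, the triangle inequality in $L^2$ and the second inequality in \eqref{eq:firm2} give
\[
(D_p(x')-D_p(x))^2\le\E|U-\delta|^2\le\ip{(D_p\nabla D_p)(x')-(D_p\nabla D_p)(x)}{\delta}.
\]
Restrict to a line, divide by $|\delta|^2$, and let $\delta\to0$. At almost every point of the line, $(D_p')^2\le(D_pD_p')'=(D_p')^2+D_pD_p''$. So $D_p''\ge0$ almost everywhere on every line, and $D_p$ is convex.

Let $v_d$ be the volume of the unit ball, and let $r_x(m)$ be the radius of $B_m(x)$. At a Lebesgue point of $f$ we have $m^{-1/d}r_x(m)\to(v_df(x))^{-1/d}$ as $m\to0$, where the limit is $\infty$ if $f(x)=0$. Since $D_p(x)^2=p^{-1}\int_0^pr_x(m)^2\,dm$, it follows that
\[
p^{-1/d}D_p(x)\longrightarrow\sqrt{\tfrac{d}{d+2}}\,(v_df(x))^{-1/d}\qquad(p\to0).
\]
The function $\limsup_{p\to0}p^{-1/d}D_p$ is convex, which proves (a).
\end{proof}

\subsection{Two traps must meet}
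\label{app:traps}

Let $Q_x(m)$ be the squared radius of $B_m(x)$. It is strictly increasing in $m$.

\begin{lemma}
\label{lem:width}
For a convex cluster, $Q_x(p)-Q_x(p/3)\ge\frac13\big(Q_x(p/3)-Q_x(p/9)\big)$.
\end{lemma}

\begin{proof}
By \eqref{eq:borell}, the set $\frac14B_{p/9}(x)+\frac34B_p(x)$ has mass at least $(\frac9{4p}+\frac3{4p})^{-1}=p/3$. By convexity of $|\cdot|^2$, it lies in the ball around $x$ of squared radius $\frac14Q_x(p/9)+\frac34Q_x(p)$. So this number is at least $Q_x(p/3)$. Rearranging gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:traps}]
Suppose $S$ and $S'$ are disjoint $p$-traps, and put $\varepsilon=1/240$. By inner regularity we may replace them by compact subsets of nearly the same mass. So assume that $S,S'$ are nonempty, compact and disjoint, that
\[
\mu(B_p(x)\setminus S)\le\varepsilon p\quad\text{for all }x\in S,
\]
and that the same holds for $S'$. Choose $x\in S$ and $x'\in S'$ with $|x-x'|=\Delta:=\operatorname{dist}(S,S')>0$. Put
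\[
s=Q_x(p/3)-Q_x(p/9),\qquad s'=Q_{x'}(p/3)-Q_{x'}(p/9),\qquad L=\sqrt{2(s+s')}>0 .
\]
Choose sets $A\subseteq B_{p/3}(x)\cap S$ and $A'\subseteq B_{p/3}(x')\cap S'$, each of mass $(\frac13-\varepsilon)p$, and let $\gamma$ be given by Lemma~\ref{lem:transport}. Every pair $(y,y')\in A\times A'$ has $|u|\ge\Delta$. By \eqref{eq:id} and Cauchy--Schwarz,
\begin{equation}
\label{eq:slide}
|z-x|^2+|z'-x'|^2\le Q_x(p/3)+Q_{x'}(p/3)+2\lambda|u|\big(\Delta-(1-\lambda)|u|\big).
\end{equation}
We split the pairs into thirteen classes according to $|u|$, and use one value of $\lambda$ for each class.

{\bf Far pairs: $|u|\ge\Delta+L$.} Take $\lambda=\frac{L}{2(\Delta+L)}$. Then $\lambda|u|\ge L/2$ and $(1-\lambda)|u|\ge\Delta+L/2$. So the last term of \eqref{eq:slide} is at most $-L^2/2=-(s+s')$, and
\[
|z-x|^2+|z'-x'|^2\le Q_x(p/9)+Q_{x'}(p/9).
\]
Thus $z\in B_{p/9}(x)$ or $z'\in B_{p/9}(x')$. By Lemma~\ref{lem:transport}, the far pairs have $\gamma$-mass at most $2p/9$.

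{\bf Near pairs: $\Delta+(j-1)L/12\le|u|<\Delta+jL/12$, for $j=1,\dots,12$.} Define $\lambda$ by $1-\lambda=\Delta/(\Delta+jL/12)$. Then
\[
|z-y'|=|z'-y|=(1-\lambda)|u|<\Delta .
\]
Since $y'\in S'$ and $y\in S$, this forces $z\notin S$ and $z'\notin S'$. Moreover $\lambda|u|\le L$, and
\[
0\le\Delta-(1-\lambda)|u|=(1-\lambda)\big(\Delta+jL/12-|u|\big)\le L/12 .
\]
So the last term of \eqref{eq:slide} is at most $L^2/6=(s+s')/3$. By Lemma~\ref{lem:width},
\[
|z-x|^2+|z'-x'|^2\le Q_x(p)+Q_{x'}(p).
\]
Thus $z\in B_p(x)\setminus S$ or $z'\in B_p(x')\setminus S'$. By Lemma~\ref{lem:transport}, the $j$-th class has $\gamma$-mass at most $2\varepsilon p$.

Adding the thirteen bounds gives $\frac13-\varepsilon\le\frac29+24\varepsilon$, that is, $\varepsilon\ge1/225$. This contradicts $\varepsilon=1/240$.
\end{proof}

\subsection{From the population to the sample}
\label{app:main}

The next lemma uses no geometry.

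\begin{lemma}[Transfer]
\label{lem:transfer}
Let $\rho$ be a probability measure on $\R^d$ and let $\eta>0$. Let $\Nb(x)\subseteq\R^d$ be sets such that $\{(x,y):y\in\Nb(x)\}$ is Borel and $\rho(\Nb(x))\ge3\eta$ for all $x$. Call a nonempty Borel set $S$ \emph{stable} if $\rho(\Nb(x)\setminus S)\le3\eta$ for all $x\in S$, and assume that any two stable sets intersect.

Let $X_1,\dots,X_n$ be independent with law $\rho$. Let $H$ be the digraph on $[n]$ with an edge $i\to j$ whenever $j\ne i$ and $X_j\in\Nb(X_i)$. Then $H$ has exactly one core with probability at least $1-5n^2e^{-\eta n}$.
\end{lemma}

\begin{proof}
We have $\eta\le1/3$, and we may assume $\eta n\ge1$, since otherwise the bound is trivial. For $I\subseteq[n]$, let $R(I)$ be the set of vertices with a directed path to $I$, including the vertices of $I$. Put
\[
W(I)=\{x\in\R^d:\ X_j\in\Nb(x)\text{ for some }j\in R(I)\}.
\]
These are the locations from which a new point would have a path to $I$.

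{\bf Step 1: A location that sees much of $W(I)$ belongs to $W(I)$.} We claim that for fixed $x$ and $I$,
\begin{equation}
\label{eq:ghost}
\Pr\big[\,x\notin W(I)\ \text{ and }\ \rho(\Nb(x)\cap W(I))\ge\eta\,\big]\le(1-\eta)^n .
\end{equation}
Let $J=\{j:X_j\in\Nb(x)\}$, and condition on $J$ and on $(X_j)_{j\notin J}$. The points $(X_j)_{j\in J}$ are then independent with law $\rho(\,\cdot\mid\Nb(x))$. Define $R^\circ$ and $W^\circ$ in the same way as $R(I)$ and $W(I)$, but using the digraph $H-J$ and the target set $I\setminus J$. Both are determined by the conditioning.

Suppose $x\notin W(I)$, which means $J\cap R(I)=\emptyset$. Then no path to $I$ meets $J$, so $R(I)=R^\circ$ and $W(I)=W^\circ$. Also, no $X_j$ with $j\in J$ lies in $W^\circ$, since such a $j$ would have an edge into $R^\circ$.

The event in \eqref{eq:ghost} therefore requires that $\rho(\Nb(x)\cap W^\circ)\ge\eta$ and that all $X_j$ with $j\in J$ avoid $W^\circ$. Its conditional probability is at most $(1-\eta/\rho(\Nb(x)))^{|J|}$. Averaging over $|J|\sim\mathrm{Bin}(n,\rho(\Nb(x)))$ proves \eqref{eq:ghost}.

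{\bf Step 2: A good event.} Let $\mathcal I$ consist of the singletons $\{i\}$ and the initial segments $[i]$, for $1\le i\le n$. It has $2n-1$ members. Define
\[
F(I)=\{x\notin W(I):\rho(\Nb(x)\cap W(I))\ge\eta\},\qquad F_0=\{x:\Nb(x)\text{ contains no }X_j\}.
\]
By Fubini's theorem, each of these sets has expected $\rho$-mass at most $e^{-\eta n}$. By Markov's inequality, except with probability $2n\,e^{-\eta n}/\eta\le2n^2e^{-\eta n}$,
\begin{equation}
\label{eq:good1}
\rho(F_0)<\eta\qquad\text{and}\qquad\rho(F(I))<\eta\quad\text{for all }I\in\mathcal I .
\end{equation}

Next, if $i\notin R(I)$, then $X_i\notin W(I)$, and deleting the $i$-th point changes neither $R(I)$ nor $W(I)$. So we can apply \eqref{eq:ghost} to the other $n-1$ points with $x=X_i$. Except with probability $2n^2(1-\eta)^{n-1}\le3n^2e^{-\eta n}$,
\begin{equation}
\label{eq:good2}
\rho(\Nb(X_i)\cap W(I))<\eta\quad\text{for all }I\in\mathcal I\text{ and all }i\notin R(I).
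\end{equation}
Assume \eqref{eq:good1} and \eqref{eq:good2} from now on.

{\bf Step 3: Two cores would give two disjoint stable sets.} For $I\in\mathcal I$, put
\[
S(I)=\R^d\setminus\big(W(I)\cup F(I)\cup F_0\big).
\]
Every $x\in S(I)$ has $\rho(\Nb(x)\cap W(I))<\eta$, so $\rho(\Nb(x)\setminus S(I))<3\eta$ by \eqref{eq:good1}. If some vertex $i$ is not in $R(I)$, then \eqref{eq:good2} likewise gives $\rho(\Nb(X_i)\setminus S(I))<3\eta\le\rho(\Nb(X_i))$, so $S(I)$ is nonempty. Hence $S(I)$ is stable whenever $R(I)\ne[n]$.

Let $i$ be the least index with $R([i])=[n]$. Suppose that $R(\{i\})\ne[n]$. Then $i\ge2$ and $R([i-1])\ne[n]$, so $S(\{i\})$ and $S([i-1])$ are both stable. But $R(\{i\})\cup R([i-1])=[n]$, so every $x\notin F_0$ lies in $W(\{i\})\cup W([i-1])$. The two stable sets are therefore disjoint, a contradiction. Thus every vertex reaches $i$, and $H$ has exactly one core.
\end{proof}

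\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\rho$ be the sampling measure, with $\Lambda^{-1}\mu\le\rho\le\Lambda\mu$ for a convex cluster $\mu$. Put
\[
p=\frac{q}{2\Lambda n},\qquad\Nb(x)=B_p(x),\qquad\eta=\frac{p}{750\Lambda},
\]
where the balls are defined by $\mu$. Then $\eta n=6a$ and $\rho(\Nb(x))\ge p/\Lambda\ge3\eta$. If $\rho(\Nb(x)\setminus S)\le3\eta$, then $\mu(B_p(x)\setminus S)\le p/250$. So stable sets are $p$-traps of $\mu$, and any two intersect by Theorem~\ref{thm:traps}. Lemma~\ref{lem:transfer} therefore applies to the digraph $H$ on any number of sample points.

{\bf Deletions.} Let $\mathcal B$ be the event that $H-Z$ has two cores for some $Z$ with $|Z|\le a$. Independently of the sample, let $M\subseteq[n]$ contain each index with probability $1/2$.

On $\mathcal B$, fix such a $Z$, and fix vertices $v,v'$ in two different cores of $H-Z$. With probability $2^{-|Z|-2}\ge e^{-a}/4$, the set $M$ avoids $Z$ and contains $v$ and $v'$. In that case the induced digraph $H[M]$ has two disjoint nonempty closed sets. Applying Lemma~\ref{lem:transfer} conditionally on $M$ gives
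\[
\tfrac14e^{-a}\Pr[\mathcal B]\le5n^2\,\E e^{-\eta|M|}=5n^2\Big(\frac{1+e^{-\eta}}2\Big)^n\le5n^2e^{-\eta n/3}=5n^2e^{-2a}.
\]
Here we used $(1+e^{-\eta})/2\le e^{-\eta/2+\eta^2/8}\le e^{-\eta/3}$. Thus $\Pr[\mathcal B]\le20n^2e^{-a}$.

{\bf Comparison with $G$.} We have $\rho(\Nb(x))\le\Lambda p=q/(2n)$. By the Chernoff bound, except with probability $ne^{-q/6}\le n^2e^{-a}$, each ball $\Nb(X_i)$ contains at most $q$ other sample points. These are then among the $q$ nearest neighbors of $X_i$, so $H\subseteq G$. Outside $\mathcal B$, each $H-Z$ has a vertex reachable from all its vertices, and adding edges preserves this. This proves (a).

For (b), let $C$ be the core of $G$ and let $x\notin C$. Note that $|C|>q>a$. If $x\notin Z$ and $|Z|\le a$, then $C\setminus Z$ is nonempty and closed in $G-Z$. It therefore contains the unique core of $G-Z$, which $x$ reaches. So no set of at most $a$ vertices other than $x$ separates $x$ from $C$. Menger's theorem gives the paths.
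\end{proof}

\subsection{Cores of a mixture}
\label{app:mix}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
Let $G_i$ be the $q_0$-NN digraph of $V_i$ alone. We apply Theorem~\ref{thm:main} to each $G_i$, where now $a\ge3\log N$. With probability at least $1-21\sum_i|V_i|^2N^{-3}\ge1-21/N$, every $G_i-Z$ with $|Z|\le3\log N$ has exactly one core. Almost surely there are also no ties among the distances within any $V_i$. These events involve neither $O$ nor $q$.

We show that two closed sets $C,C'$ of $G$ that represent the same cluster $i$ must intersect. Let $Z$ be the set of unaligned points of $V_i$ in $C\cup C'$, so that $|Z|\le2\log N$. If $x\in V_i$ is aligned, then its $q_0$ nearest neighbors within $V_i$ are among its $q$ nearest neighbors overall. So every $G_i$-edge leaving $x$ is an edge of $G$. It follows that $(C\cap V_i)\setminus Z$ and $(C'\cap V_i)\setminus Z$ are nonempty closed sets of $G_i-Z$. Both contain its unique core, so they intersect.

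Distinct cores are disjoint, which gives the first statement of (a). Every point of a core contained in $V_i$ is aligned, so such a core represents cluster $i$. This gives the second statement.

For (b), a nonempty closed subset of $V_i$ contains a core $C_i$, and $C_i$ represents cluster $i$. Every core represents some cluster, so by (a) there are no other cores. Finally, the set of points reachable from $x$ is closed. If it represents cluster $i$, then it meets $C_i$.
\end{proof}

\subsection{The examples}
\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
(a) Up to a common scale factor, the $n-1$ gaps between consecutive points are independent standard exponential variables. Divide them into disjoint blocks of $2q+1$ consecutive gaps. Call a block good if its middle gap exceeds $q$ and its other gaps are at most $1$. Each block is good independently with probability $e^{-q}(1-1/e)^{2q}\ge e^{-2q}\ge n^{-2/3}$. So some block is good with probability tending to $1$. No edge crosses the middle gap of a good block, and each side of that gap contains a core.

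(b) Let $\Omega=\{(t,y)\in\R\times\R^{d-1}:0\le t\le1,\ |y|\le t/10\}$. Take the equal mixture of the uniform measures on $\Omega$ and on $\Omega/10\subseteq\Omega$. Its nontrivial superlevel sets are these two convex bodies. A uniform point of $\Omega$ has $t<0.9$ with probability $(0.9)^d$. By a union bound and Hoeffding's inequality, with the stated probability the sample splits into a group with $t\le0.1$ and a group with $t\ge0.9$, each with more than $n/3$ points. Both groups have diameter below $0.3$, and they are at distance at least $0.8$. So both are closed for every $q\le n/3$.

(c) Write $X_i=\sigma_ig_i$, where the $g_i$ are standard Gaussian vectors and the $\sigma_i>0$ are independent scales with a continuous law that does not depend on $d$. As $d\to\infty$, we have $|X_i|^2/d\to\sigma_i^2$ and $|X_i-X_j|^2/d\to\sigma_i^2+\sigma_j^2$ in probability for $i\ne j$. So with probability tending to $1$, every point ranks the others in order of increasing norm, which is the order of decreasing density. The $q+1$ points of smallest norm then form a complete digraph, and every edge ends among them.
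\end{proof}

\section{Limitations and Future Directions}
\label{app:limits}

\begin{enumerate}[wide, labelindent=1pt]
\item The constants are absolute but large. The theorems explain why the dimension need not enter the choice of $q$, but they do not certify a practical value such as $q=40$.

\item Our cores are closed classes of the graph. We do not analyze the FlowRank score of~\cite{corespect}, and we do not bound the number of steps that the walk needs to reach a core. In low dimension a core can be an entire cluster, and overlapping clusters can share one.

\item Theorem~\ref{thm:mix} does not choose a label for a point that reaches several cores. It also does not bound the number of cores that represent no cluster. We do not know whether, for $q\ge C_K\log N$, the number of cores in a mixture of $K$ convex clusters is always bounded by a function of $K$.

\item Identity~\eqref{eq:id} is specific to Euclidean distance. Other metrics and curved clusters remain open. So does the single-core property for densities that satisfy Theorem~\ref{thm:curv}(a) but are not $\Lambda$-convex for any fixed $\Lambda$.
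\end{enumerate}

\end{document}
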